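\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\Vote}{Vote}
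\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\LRag}{\LR^{\mathrm{ag}}}
\newcommand{\LRpr}{\LR^{\mathrm{ag}}_{\mathrm{prop}}}

\title{Duality for the simplicial covering dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplicial covering dimension of a finite concept class is one less than its list replicability number. Blondal, Hatami, Hatami, Lalov and Tretiak asked how it changes when the class is replaced by its dual.

We prove a duality theorem for total classes. If a class has agnostic list-replicable learners whose lists are polynomial in the inverse error, then so does its dual, with the same exponent, and the dimensions of both classes are bounded independently of their size. For an arbitrary total class with an $N\times N$ sign matrix, the dimension of the dual is at most $O(\log\log N)$ times the list replicability number of short votes of concepts. For partial classes duality fails: there are classes with list replicability number at most $2$ whose duals have list replicability number $\Omega(\log N)$. Whether the dimension of a total class, taken alone, bounds the dimension of its dual remains open.
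\end{abstract}

\tableofcontents

\section{Introduction}

The dual $\cC^*$ of a concept class $\cC$ is obtained by transposing its sign matrix. The classical measures of complexity withstand this operation: sign-rank does not change, and VC dimension changes at most exponentially. It is natural to ask the same of the topological measures that have recently entered learning theory.

Blondal, Hatami, Hatami, Lalov and Tretiak~\cite{BHHLT25} defined the \emph{simplicial covering dimension} $\SC(\cC)$ and computed it for extremal classes. They proved that on finite domains
\begin{equation}\label{eq:sclr}
\SC(\cC)=\LR(\cC)-1,
\end{equation}
where $\LR$ is the list replicability number of~\cite{CMY23,DPVV23}. They then asked how $\SC(\cC^*)$ is related to $\SC(\cC)$, and in particular whether it is at most exponential in $\SC(\cC)$~\cite[Section~1.3]{BHHLT25}.

Little is known about this question. The local Borsuk--Ulam theorem~\cite{CCMY24} gives
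\begin{equation}\label{eq:dualvc}
\VC(\cC^*)\le 2\SC(\cC)+1,
\end{equation}
as noted in~\cite{BHHLT25}. Zhang~\cite{Zha26} showed that transposition can change $\LR$, and that $\LR=O(\log^2N)$ for every $N\times N$ sign matrix. We know of no earlier unbounded separation, and of no earlier way to turn a list-replicable learner for $\cC$ into one for $\cC^*$ without passing through a parameter such as sign-rank or Littlestone dimension.

We give such a transformation. Its natural input is an \emph{agnostic} learner. Write $\LRag(\cC,\epsilon)$ for the list size needed to reach excess loss $\epsilon$ on all distributions. Our main theorem (Theorem~\ref{thm:A}) shows that, for total classes,
\[
\LRag(\cC,\epsilon)\le (A/\epsilon)^p\ \text{ for all }\epsilon
\qquad\Longrightarrow\qquad
\SC(\cC^*)<(400p^2A)^p,
\]
and that the hypothesis itself passes to $\cC^*$. Theorem~\ref{thm:B} translates this into the realizable setting, where it bounds $\SC(\cC^*)$ for every total class in terms of votes of concepts of $\cC$. Theorem~\ref{thm:C} shows that for partial classes the question has a negative answer.

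\subsection{Preliminaries and definitions}

\subsubsection{Concept classes, duals, and votes}

All classes and domains are finite and nonempty. A \emph{partial} class on $\cX$ is a family $\cC$ of functions $\cX\to\{\pm1,*\}$, where $*$ means undefined~\cite{AHHM21}. It is \emph{total} if $*$ does not occur. We identify $\cC$ with the matrix $(c(x))_{c\in\cC,x\in\cX}$ and allow repeated rows and columns. The dual $\cC^*$ is the transposed matrix, so $\cC^{**}=\cC$.

For a total class, $\Vote_t(\cC)$ consists of the concepts of the form
\[
x\mapsto +1 \quad\text{if and only if}\quad \text{at least $j$ of } c_1(x),\dots,c_t(x) \text{ equal } +1,
\]
where $c_1,\dots,c_t\in\cC$ need not be distinct and $0\le j\le t+1$. Thus $\Vote_1(\cC)$ is $\cC$ together with the two constant concepts.

\subsubsection{Realizable and agnostic list replicability}

A \emph{hypothesis} is a function $h\colon\cX\to\{\pm1\}$. For a distribution $\mu$ on $\cX\times\{\pm1\}$, put
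\[
\loss_\mu(h)=\Pr_{(x,b)\sim\mu}[h(x)\ne b],\qquad
\exc_\mu(h)=\loss_\mu(h)-\min_{c\in\cC}\loss_\mu(c).
\]
An undefined value of a concept counts as an error. The distribution is \emph{realizable} if the minimum is zero, and $\Delta_\cC$ denotes the set of realizable distributions.

\begin{definition}[List replicability]\label{def:list}
Let $\cD$ be a set of distributions. The class $\cC$ is \emph{$(\epsilon,L)$-list learnable on $\cD$} if for every $\delta>0$ there are a sample size $n$ and a learning rule with the following property. For every $\mu\in\cD$ there is a list of at most $L$ hypotheses, each with $\exc_\mu\le\epsilon$, that contains the output on a sample from $\mu^n$ with probability at least $1-\delta$.

The number $\LR(\cC)$ is the least $L$ that works on $\Delta_\cC$ for all $\epsilon>0$. The number $\LRag(\cC,\epsilon)$ is the least $L$ that works at error $\epsilon$ on the set of all distributions. We write $\LRpr(\cC,\epsilon)$ if the outputs must also belong to $\cC$.
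\end{definition}

Agnostic lists whose size depends on the error were proposed in~\cite{CCMY24} and studied in~\cite{HM25,BGHH25}. For list replicability of partial classes, see~\cite{BHHLT26}. We use $\SC$ only for total classes and only through~\eqref{eq:sclr}, which the reader may take as its definition.

\subsection{Main contributions}

\begin{atheorem}[Main theorem]\label{thm:A}
Let $\cC$ be a total class and let $A,p\ge1$. Suppose that $\LRag(\cC,\epsilon)\le(A/\epsilon)^p$ for all $\epsilon\in(0,1]$, and put $A'=400p^2A$. Then both $\cG=\cC$ and $\cG=\cC^*$ satisfy
\begin{enumerate}
\item[(i)] $\LRpr(\cG,\epsilon)\le (A'/\epsilon)^p$ for all $\epsilon\in(0,1]$;
\item[(ii)] $\SC(\cG)+1=\LR(\cG)\le (A')^p$;
\item[(iii)] $\SC(\Vote_t(\cG))\le (A't)^p$ for all $t\ge1$.
\end{enumerate}
\end{atheorem}

The theorem has content even for $\cG=\cC$. By (i), improper learning does not improve the exponent of the agnostic list size. This contrasts with the realizable setting, where singletons already separate proper from improper lists~\cite{CMY23}. By (ii), lists that grow as the error decreases can be replaced, on realizable distributions, by lists that do not grow.

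\begin{proof}[Proof overview of Theorem~\ref{thm:A}]
Let $B=\conv(\cC\cup-\cC)\subseteq\R^\cX$. An agnostic learner for $\cC$ approximately maximizes linear functions over $B$, with answers in a low-dimensional complex. An agnostic learner for $\cC^*$ is obtained if we can approximate the \emph{points} of $B$, continuously and in the maximum norm, by a low-dimensional complex.

Given $v\in B$, let an adversary choose the direction in which the learner's answer is farthest from $v$, and let the learner answer that direction. At a fixed point of this game the answer is close to $v$. The difficulty is that the fixed point cannot in general be chosen continuously in $v$. The fixed point equation does give a continuous choice after many suspensions, as in Dold's index for parametrized fixed point problems~\cite{Dol74}. Freudenthal's theorem removes the suspensions if $v$ ranges over a complex of less than twice the target dimension. This lets us halve the dimension of any approximation of $B$ at a small cost in accuracy. We start in dimension $|\cX|$ and halve repeatedly, and the costs form a geometric series. The descent through scales is modeled on the proof of Alexandrov's theorem comparing covering and cohomological dimension~\cite{HW41}.
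\end{proof}

The first corollary gives nearly the exponential bound suggested in~\cite{BHHLT25}, provided the list size is attained with polynomially many examples.

\begin{corollary}\label{cor:samples}
Let $\cC$ be total, let $L\ge\LR(\cC)$ be an integer, and let $A,p\ge1$. Suppose that for every $\epsilon\in(0,1]$ some rule satisfies Definition~\ref{def:list} on $\Delta_\cC$ with list size $L$, with $\delta=1/2$, and with at most $(A/\epsilon)^p$ examples. Then
\[
\SC(\cC^*)<(4800\,p^2L^2A)^{pL}.
\]
For $p=O(1)$ and $A=L^{O(1)}$ this is $2^{O(L\log 2L)}$.
\end{corollary}

As another example, let $\cC$ have Littlestone dimension $d\ge1$. Hopkins and Moran~\cite[Theorem~1.4]{HM25} show, in the equivalent language of random bits, that $\LRag(\cC,\epsilon)\le2^{\mathrm{poly}(d)}\epsilon^{-O(d)}$. Theorem~\ref{thm:A} then gives $\SC(\cC^*)\le 2^{\mathrm{poly}(d)}$, with no reference to the dual Littlestone dimension.

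Duality is also useful when the points of a class have a low-dimensional parametrization and its concepts do not. Let $K,r\ge1$. Call a family $\cF$ of continuous functions $\R^k\to\R$ \emph{$(K,r)$-tame} if the following holds for every $t\ge1$, any $t$ members of $\cF$, and any flat obtained by fixing the first $i$ coordinates, $0\le i<k$. The flat can be partitioned into at most $(Kt)^r$ connected sets, on each of which all $t$ functions have constant sign in $\{-1,0,1\}$.

\begin{corollary}\label{cor:tame}
Let $\cF$ be $(K,r)$-tame, and let $\cX\subset\R^k$ be a finite set containing no zero of a member of $\cF$. Then $\cC=\{\sign f|_\cX: f\in\cF\}$ satisfies $\SC(\cC)\le(2Krk)^{O(rk)}$.
\end{corollary}

For instance, take any family of continuous functions $\R\to\R$ whose graphs pairwise meet in at most $s\ge1$ points. Vertical lines through the intersection points divide an arrangement of $t$ graphs into at most $(st^2+1)(2t+1)\le(2st)^3$ cells. So the class of regions below the graphs has dimension $(2s)^{O(1)}$ on every finite set that avoids the graphs. No algebraic or smooth structure is needed.

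Our second theorem concerns realizable learning only.

\begin{atheorem}[Duality through votes]\label{thm:B}
There is an absolute constant $\kappa$ such that every total class $\cC$ has the following properties.
\begin{enumerate}
\item[(i)] Let $N=\max(|\cC|,|\cX|,16)$ and $\lambda=\log_2\log_2N$. For every $t\ge\kappa\lambda^2\LR(\cC)$,
\[
\SC(\cC^*)\le\kappa\lambda\,\bigl(\SC(\Vote_t(\cC))+1\bigr).
\]
\item[(ii)] If $A,p\ge1$ and $\SC(\Vote_t(\cC))+1\le(At)^p$ for all $t\ge1$, then for all $t\ge1$,
\[
\SC(\Vote_t(\cC^*))\le\bigl(\kappa p^2A\LR(\cC)\,t\bigr)^{2p+1}.
\]
\end{enumerate}
\end{atheorem}

Our third theorem shows that totality cannot be dropped.

\begin{atheorem}[No duality for partial classes]\label{thm:C}
For every sufficiently large $\ell$ there is a partial class $\cC$ with $2^{O(\ell)}$ concepts and points such that
\[
\LR(\cC)\le2\qquad\text{and}\qquad\LR(\cC^*)\ge\ell.
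\]
The list size $2$ is attained with $O(\log(2/\delta)/\epsilon)$ examples, and $\LRag(\cC,\epsilon)\le6/\epsilon^2$ for all $\epsilon\in(0,1]$.
\end{atheorem}

These classes satisfy every hypothesis of Theorem~\ref{thm:A} and Corollary~\ref{cor:samples} except totality, with absolute constants. For $N\times N$ matrices the gap is $2$ against $\Omega(\log N)$. Zhang's bound, applied to any completion, shows that it cannot exceed $O(\log^2N)$.

\subsection{Concluding remarks}

The question of~\cite{BHHLT25} was posed for total classes and with no further hypothesis. We have not settled it in that form. Theorem~\ref{thm:B}(ii) shows that a bound would follow from a closure property that does not mention the dual.

\begin{question}
Is there a function $f$ such that $\SC(\Vote_t(\cC))\le(2t)^{f(\SC(\cC))}$ for every total class $\cC$ and every $t\ge1$? Is this true for extremal classes?
\end{question}

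Our argument pays for one scale of accuracy each time it halves the dimension. This is the source of the factor $\lambda$ in Theorem~\ref{thm:B}(i).

\begin{question}
Does Theorem~\ref{thm:B}(i) hold with $\lambda$ replaced by a constant?
\end{question}

\subsection{Paper organization}

Section~\ref{sec:background} lists the results we cite and the standard passage between learners and covers. Section~\ref{sec:toolkit} proves the halving theorem for convex sets. Theorems~\ref{thm:A}, \ref{thm:B} and~\ref{thm:C} are proved in Sections~\ref{sec:A}, \ref{sec:B} and~\ref{sec:C}, and the two corollaries in Section~\ref{sec:cor}.

\section{Background}\label{sec:background}

\paragraph{Notation.} A \emph{complex} is a finite simplicial complex, identified with its polyhedron. All maps between spaces are continuous. A \emph{cover} is a finite open cover, and its \emph{order} is one less than the largest number of members with a common point. A cover is \emph{labeled} if a hypothesis $h_U$ is attached to each member $U$. When a sign is used as a prediction, we take $\sign 0=+1$.

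\subsection{Covers and nerves}

We use three standard facts about a compact metric space $T$; see~\cite{HW41}.
\begin{enumerate}
\item[(N1)] A cover of $T$ of order at most $m$ gives, by a partition of unity, a map from $T$ to its nerve, which has dimension at most $m$. The vertices of the smallest simplex containing the image of $y$ are members that contain $y$. In particular, each fiber lies in one member.
\item[(N2)] A complex of dimension at most $m$ embeds in $\R^{2m+1}$. Such a complex, and also any compact subset of $\R^m$, has covers of order at most $m$ with arbitrarily small members.
\item[(N3)] Covers of $T$ of orders $m_1,\dots,m_J$ have a common refinement of order at most $\sum_j m_j$. To see this, map $T$ to the product of the nerves and pull back a fine cover.
\end{enumerate}

\subsection{Cited theorems}

Besides \eqref{eq:sclr}, \eqref{eq:dualvc} and the inequality $\VC(\cC)\le\LR(\cC)$ of~\cite{CMY23}, we use the following.

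\begin{theorem}[{Freudenthal; \cite[Corollary~4.24]{Hat02}}]\label{thm:freud}
If $K$ is an $(m-1)$-connected CW complex, then the suspension map $\pi_i(K)\to\pi_{i+1}(\Sigma K)$ is bijective for $i<2m-1$ and surjective for $i=2m-1$.
\end{theorem}

\begin{theorem}[Vapnik--Chervonenkis; this form follows from~\cite{Tal94}]\label{thm:vc}
There is an absolute constant $\kappa_0$ with the following property. For a set system of VC dimension at most $d$, where $d\ge1$, a distribution on its finite ground set, $\eta\in(0,1]$ and $t\ge\kappa_0d/\eta^2$, there is a sequence of $t$ points whose empirical distribution gives every set its probability up to an error of at most $\eta$.
\end{theorem}

\begin{theorem}[Gaussian waist inequality; Gromov~\cite{Gro03}, see also~\cite{Kla17}]\label{thm:waist}
Let $1\le j\le k$, and let $\gamma_k$ and $B^k$ be the standard Gaussian measure and the Euclidean unit ball of $\R^k$. Every continuous map $\R^k\to\R^j$ has a fiber $Z$ such that $\gamma_k(Z+rB^k)\ge\gamma_j(rB^j)$ for all $r>0$.
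\end{theorem}

\begin{theorem}[{Zhang~\cite[Theorem~1.1]{Zha26}}]\label{thm:zhang}
Every total class satisfies $\LR(\cC)\le805\ln(2|\cC|)\ln(2|\cX|)$.
\end{theorem}

Theorem~\ref{thm:waist} is needed only for Theorem~\ref{thm:C}, and Theorem~\ref{thm:zhang} only for Theorem~\ref{thm:B}(i).

\subsection{Learners and covers}

The next lemma is the correspondence of~\cite{CMY23,CCMY24,BHHLT25}. We include its proof because we also need it for partial classes and for agnostic learning.

\begin{lemma}\label{lem:covers}
Let $\cC$ be a partial class, and let $\cD$ be either $\Delta_\cC$ or the set of all distributions.
\begin{enumerate}
\item[(a)] If $\cC$ is $(\epsilon,L)$-list learnable on $\cD$, then for every $\eta>0$ there is a labeled cover of $\cD$ of order at most $L-1$ with $\exc_\mu(h_U)<\epsilon+\eta$ for all $\mu\in U$.
\item[(b)] If $\cD$ has a labeled cover of order at most $L-1$ with $\exc_\mu(h_U)\le\epsilon$ for all $\mu\in U$, then $\cC$ is $(\epsilon,L)$-list learnable on $\cD$ by rules that output only labels.
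\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take a rule with $\delta=1/(L+2)$. Let $U_h$ be the set of $\mu$ under which $h$ is output with probability greater than $1/(L+1)$ and $\exc_\mu(h)<\epsilon+\eta$. Both conditions are open, and no $\mu$ lies in more than $L$ of these sets. They cover $\cD$ because $(1-\delta)/L>1/(L+1)$.

For (b), choose compact sets $F_U\subseteq U$ that cover $\cD$, and $\rho>0$ such that the $\rho$-neighborhood of each $F_U$ in $\cD$ lies in $U$. The empirical distribution $\hat\mu$ of a sample from $\mu\in\cD$ belongs to $\cD$. Output $h_U$ for some $U$ with $\hat\mu\in F_U$. For a sample size that does not depend on $\mu$, the distance from $\hat\mu$ to $\mu$ is less than $\rho$ with probability at least $1-\delta$. In that event the output is in the list $\{h_U:\mu\in U\}$.
\end{proof}

The following consequence is a form of Zhang's comparison of $\LR$ with face width~\cite{Zha26}.

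\begin{lemma}\label{lem:face}
Let $\cC$ be a partial class, $T$ a compact metric space, and $y\mapsto q_y$ a map $T\to[-1,1]^\cX$. Suppose that for each $y$ some $c\in\cC$ agrees with $\sign q_y$ wherever $q_y\ne0$. Then $T$ has a labeled cover of order at most $\LR(\cC)$ such that
\[
h_U(x)=q_y(x)\qquad\text{whenever }y\in U\text{ and }|q_y(x)|=1 .
\]
\end{lemma}

\begin{proof}
On the open set where $q_y\ne0$, let $\mu_y\in\Delta_\cC$ give mass $|q_y(x)|/\norm{q_y}_1$ to $(x,\sign q_y(x))$. By Lemma~\ref{lem:covers}(a), $\Delta_\cC$ has a labeled cover of order at most $\LR(\cC)-1$ with losses less than $1/|\cX|$. Pull it back along $y\mapsto\mu_y$. A point with $|q_y(x)|=1$ has mass at least $1/|\cX|$, so the label predicts it correctly. Finally add the member $\{y:\norm{q_y}_\infty<1\}$, with any label.
\end{proof}

\section{Dimension theory toolkit}\label{sec:toolkit}

Throughout this section, $B\subseteq\R^\cX$ is nonempty, compact and convex. Put
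\[
\Diamond=\{q\in\R^\cX:\norm{q}_1\le1\},\qquad H_B(q)=\max_{v\in B}\inp{q}{v}.
\]

\begin{definition}[Two widths]
Let $\alpha_m(B)$ be the infimum of the numbers $r$ for which there are a complex $Y$ of dimension at most $m$ and maps $B\to Y\to B$ whose composition moves every point by at most $r$ in $\norm{\cdot}_\infty$.

Let $\beta_m(B)$ be the infimum of the numbers $r$ for which there are a complex $P$ of dimension at most $m$ and maps $\psi\colon\Diamond\to P$ and $g\colon P\to\R^\cX$ such that
\begin{equation}\label{eq:beta}
\inp{q}{g(\psi(q))}\ge H_B(q)-r\qquad\text{for all }q\in\Diamond .
\end{equation}
\end{definition}

The first quantity is a version of the classical Alexandrov width (see~\cite{DKLT93}) and measures approximation. The second measures optimization. Both are nonincreasing in $m$. Also $\alpha_m(B)=0$ for $m\ge|\cX|$, since $B$ is a retract of a simplex of dimension $|\cX|$. The goal of this section is the following inequality.

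\begin{theorem}[Halving]\label{thm:halving}
For every $m\ge2$,
\[
\alpha_m(B)\le\alpha_{2m-1}(B)+2\beta_m(B).
\]
Consequently, with $m_j=2^j(m-1)+1$, we have for every $J\ge0$
\begin{equation}\label{eq:sum}
\alpha_m(B)\le\alpha_{m_J}(B)+2\sum_{j=0}^{J-1}\beta_{m_j}(B),
\qquad\text{and hence}\qquad
\alpha_m(B)\le2\sum_{j\ge0}\beta_{m_j}(B).
\end{equation}
\end{theorem}

\subsection{Removing suspensions}

Let $D\subset\R^\cX$ be the closed Euclidean ball of radius $2$ about the origin. For a nonempty complex $K$, define
\[
\widehat K=(K\times D)/\!\sim,\qquad\text{where }(z,q)\sim(z',q)\text{ for all }z,z'\in K\text{ and }q\in\partial D .
\]
This is the join of $K$ with $\partial D$, and it contains a copy of $\partial D$. Let $T(K)$ be the space of maps $D\to\widehat K$ that are the identity on $\partial D$, with the compact-open topology. If $K'\subseteq K$ is a nonempty subcomplex, then $T(K')\subseteq T(K)$. The formula $\iota(z)(q)=[z,q]$ defines an embedding $\iota\colon K\to T(K)$.

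\begin{lemma}\label{lem:connected}
If $K$ is $(m-1)$-connected and $m\ge2$, then the pair $(T(K),\iota(K))$ is $(2m-1)$-connected.
\end{lemma}

\begin{proof}
Let $n=|\cX|$ and fix a vertex $z_0$ of $K$. Collapsing the ball $\{z_0\}\times D$, which contains $\partial D$, is a homotopy equivalence
\[
\widehat K\longrightarrow K\wedge(D/\partial D)=\Sigma^nK .
\]
Restricting maps from $D$ to $\partial D$ is a fibration, for either target. The spaces $T(K)$ and $\Omega^n\Sigma^nK$ are corresponding fibers of these two fibrations. So the collapse induces a weak equivalence $T(K)\to\Omega^n\Sigma^nK$.

The composition of this equivalence with $\iota$ is the standard map $K\to\Omega^n\Sigma^nK$. Both spaces are path connected, and this map induces the $n$-fold suspension on homotopy groups. By Theorem~\ref{thm:freud}, applied to $K,\Sigma K,\dots,\Sigma^{n-1}K$, it is bijective on $\pi_i$ for $i<2m-1$ and surjective for $i=2m-1$.
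\end{proof}

\begin{lemma}\label{lem:desuspend}
Let $m\ge2$, and let $Y$ be a complex of dimension at most $2m-1$. To each nonempty simplex $\sigma$ of $Y$ assign a nonempty $(m-1)$-connected subcomplex $K_\sigma$ of a complex $K$, with $K_\tau\subseteq K_\sigma$ whenever $\tau\subseteq\sigma$. If there is a map $s\colon Y\to T(K)$ with $s(\sigma)\subseteq T(K_\sigma)$ for all $\sigma$, then there is a map $f\colon Y\to K$ with $f(\sigma)\subseteq K_\sigma$ for all $\sigma$.
\end{lemma}

\begin{proof}
We construct a homotopy $G\colon Y\times[0,1]\to T(K)$ that starts at $s$, sends $\sigma\times[0,1]$ into $T(K_\sigma)$, and sends $\sigma\times\{1\}$ into $\iota(K_\sigma)$. Then $f=\iota^{-1}\circ G(\cdot,1)$ is the required map.

Treat the simplices in order of dimension. When we reach $\sigma$, of dimension $i\le2m-1$, the homotopy is already defined on the $i$-ball
\[
(\sigma\times\{0\})\cup(\partial\sigma\times[0,1]).
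\]
It maps this ball into $T(K_\sigma)$, and its boundary $\partial\sigma\times\{1\}$ into $\iota(K_\sigma)$. By Lemma~\ref{lem:connected}, the ball can be deformed into $\iota(K_\sigma)$, inside $T(K_\sigma)$ and relative to its boundary. This deformation extends $G$ over $\sigma\times[0,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:halving}}

Fix $r>\beta_m(B)$ and $\eta>0$, and take $P,\psi,g$ as in~\eqref{eq:beta}. Let $Y$ be any complex of dimension at most $2m-1$ and $v\colon Y\to B$ any map. We construct a complex $K$ of dimension at most $m$ and maps $f\colon Y\to K$ and $w\colon K\to B$ such that
\begin{equation}\label{eq:goal}
\norm{w(f(y))-v(y)}_\infty\le2r+6\eta\qquad\text{for all }y\in Y .
\end{equation}
Applied to the second map in the definition of $\alpha_{2m-1}(B)$, this proves the first inequality of the theorem. The others follow because $m_{j+1}=2m_j-1$ and $\alpha_{m_J}(B)=0$ for large $J$.

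Subdivide $P$ and $Y$ so that $g$ and $v$ vary by less than $\eta$, in $\norm{\cdot}_\infty$, on every simplex.

\paragraph{The fixed point equation.}
We use the usual fixed point formulation of a variational inequality. Let $\pi\colon\R^\cX\to\Diamond$ be the Euclidean nearest point projection. For $q\in D$ and $y\in Y$, put
\[
u(q)=g(\psi(\pi(q))),\qquad
F_y(q)=q-\min(1,2-\norm{q}_2)\cdot\pi\bigl(\pi(q)+v(y)-u(q)\bigr).
\]
Then $F_y(q)=q$ on $\partial D$. The map $q\mapsto q-F_y(q)$ sends $D$ into $\Diamond\subset D$, so $F_y$ has a zero by Brouwer's theorem.

Suppose $F_y(q)=0$. Then $q\in\Diamond$, so $\norm{q}_2\le1$ and $q=\pi(q+v(y)-u(q))$. This says that $q$ maximizes $\inp{\cdot}{v(y)-u(q)}$ over $\Diamond$. Since $v(y)\in B$, \eqref{eq:beta} gives
\[
\norm{v(y)-u(q)}_\infty=\inp{q}{v(y)-u(q)}\le H_B(q)-\inp{q}{u(q)}\le r .
\]
By compactness of $Y\times D$, there is therefore $\rho\in(0,1]$ such that
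\begin{equation}\label{eq:near}
\norm{F_y(q)}_2<2\rho\quad\Longrightarrow\quad\norm{v(y)-u(q)}_\infty<r+\eta .
\end{equation}

\paragraph{The subcomplexes.}
Let $W$ be the vertex set of $P$, and let $K$ be the $m$-skeleton of the full simplex on $W$. Thus $P\subseteq K$. For a simplex $\sigma$ of $Y$, let $K_\sigma$ be the subcomplex of $K$ induced on
\[
W_\sigma=\{z\in W:\ \norm{g(z)-v(y)}_\infty<r+2\eta\text{ for some }y\in\sigma\}.
\]
These subcomplexes increase with $\sigma$. By~\eqref{eq:near} and the choice of the subdivision of $P$,
\begin{equation}\label{eq:carrier}
y\in\sigma\ \text{ and }\ \norm{F_y(q)}_2<2\rho\quad\Longrightarrow\quad\psi(\pi(q))\in K_\sigma .
\end{equation}
In particular $K_\sigma$ is nonempty. It is the $m$-skeleton of a simplex, so it is $(m-1)$-connected.

\paragraph{The suspended selection.}
Let $R(a)$ be the Euclidean nearest point of $D$ to $a/\rho$. Then $R$ is the identity on $\partial D$, and $R(a)\in\partial D$ whenever $\norm{a}_2\ge2\rho$. Define $s\colon Y\to T(K)$ by
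\[
s(y)(q)=\bigl[\psi(\pi(q)),\,R(F_y(q))\bigr]\in\widehat K .
\]
Let $y\in\sigma$. If $\norm{F_y(q)}_2\ge2\rho$, then $s(y)(q)\in\partial D\subseteq\widehat{K_\sigma}$. Otherwise $s(y)(q)\in\widehat{K_\sigma}$ by~\eqref{eq:carrier}. Hence $s(\sigma)\subseteq T(K_\sigma)$, and Lemma~\ref{lem:desuspend} gives a map $f\colon Y\to K$ with $f(\sigma)\subseteq K_\sigma$.

\paragraph{Returning to $B$.}
For $z\in W$, let $w(z)$ be a point of $B$ nearest to $g(z)$ in $\norm{\cdot}_\infty$. Extend $w$ affinely over the simplices of $K$. Its values lie in $B$ by convexity. If $y\in\sigma$ and $z\in W_\sigma$, then $\norm{g(z)-v(y)}_\infty<r+3\eta$. As $v(y)\in B$, also $\norm{w(z)-g(z)}_\infty<r+3\eta$. The point $w(f(y))$ is a convex combination of such points $w(z)$, and~\eqref{eq:goal} follows. \qed

\section{Theorem~\ref{thm:A}: Duality for agnostic lists}\label{sec:A}

For a total class put $B_\cC=\conv(\cC\cup-\cC)\subseteq\R^\cX$. We show that learners for $\cC$ bound $\beta_m(B_\cC)$, and that bounds on $\alpha_m(B_\cC)$ produce learners for $\cC^*$. Totality enters through the fact that the loss of a total concept is an affine function of the concept.

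\subsection{From learners to widths}

\begin{lemma}\label{lem:tobeta}
If $\LRag(\cC,\epsilon)\le L$ for an integer $L$, then $\beta_{2L-1}(B_\cC)\le2\epsilon$.
\end{lemma}

\begin{proof}
For $q\in\Diamond$ define the distribution
\[
\mu_q(x,b)=\max(bq(x),0)+\frac{1-\norm{q}_1}{2|\cX|}.
\]
It depends continuously on $q$, and $\loss_{\mu_q}(h)=(1-\inp{q}{h})/2$ for every hypothesis $h$. Put $M(q)=\max_{c\in\cC}\inp{q}{c}$ and fix $\eta>0$. Pulling back the cover of Lemma~\ref{lem:covers}(a), we get a labeled cover of $\Diamond$ of order at most $L-1$ with $\inp{q}{h_U}>M(q)-2\epsilon-2\eta$ on $U$.

We have $H_{B_\cC}(q)=\max(M(q),M(-q))$. Let $O=\{q\in\Diamond:M(q)>M(-q)-\eta\}$, so that $O\cup-O=\Diamond$. Give $U\cap O$ the label $h_U$, and give $-(U\cap O)$ the label $-h_U$. These sets form a cover of order at most $2L-1$. On each member, its label $h$ satisfies $\inp{q}{h}\ge H_{B_\cC}(q)-2\epsilon-3\eta$. Let $\psi$ be the map to the nerve, and let $g$ be the piecewise affine map that sends each vertex to its label. By (N1), \eqref{eq:beta} holds with $r=2\epsilon+3\eta$.
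\end{proof}

\begin{proposition}\label{prop:width}
Under the hypothesis of Theorem~\ref{thm:A}, for every $r\in(0,1]$ there is an integer $m$ with
\[
m+1\le(20pA/r)^p\qquad\text{and}\qquad\alpha_m(B_\cC)<r .
\]
\end{proposition}

\begin{proof}
Let $L=\lfloor(8pA/r)^p\rfloor+1$ and $m=2L+1$, so that $m_j=2^{j+1}L+1$. Lemma~\ref{lem:tobeta}, with list size $2^jL$ and $\epsilon=A(2^jL)^{-1/p}\le1$, gives $\beta_{m_j}(B_\cC)\le2A(2^jL)^{-1/p}$. Since $1-2^{-1/p}\ge1/(2p)$, \eqref{eq:sum} yields
\[
\alpha_m(B_\cC)\le\frac{4AL^{-1/p}}{1-2^{-1/p}}\le8pAL^{-1/p}<r .
\]
Finally, $m+1\le2(8pA/r)^p+4\le\frac52(8pA/r)^p\le(20pA/r)^p$.
\end{proof}

\subsection{From widths to learners}

Part (b) of the next lemma also follows from Zhang's results on face width~\cite{Zha26}.

\begin{lemma}\label{lem:fromalpha}
Let $\cC$ be total, and suppose that $\alpha_m(B_\cC)<r$.
\begin{enumerate}
\item[(a)] $\LRpr(\cC^*,r)\le m+1$.
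\item[(b)] If $r\le1$, then $\SC(\cC)\le m$.
\item[(c)] If $r\le1/t$, then $\SC(\Vote_t(\cC))\le m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r'$ with $\alpha_m(B_\cC)<r'<r$, and maps $B_\cC\to Y\to B_\cC$ with $\dim Y\le m$ and error less than $r'$. Pulling back a fine cover of $Y$ gives a cover of $B_\cC$ of order at most $m$, each member $U$ of which lies within distance $r'$ of a point $z_U\in\R^\cX$. In the same way, $B_\cC\times[-2,2]$ has a cover of order at most $m+1$ such that $\norm{v-s\one-z_U}_\infty\le r'$ for all $(v,s)$ in each member $U$.

(a) For a distribution $\nu$ on $\cC\times\{\pm1\}$, let $v_\nu=\mathbb E_{(c,b)\sim\nu}[bc]\in B_\cC$. The dual concept $x\in\cX$ has loss $(1-v_\nu(x))/2$. Label $U$ by a point $x_U$ that maximizes $z_U(x)$. If $v_\nu\in U$, then $v_\nu(x_U)\ge\max_xv_\nu(x)-2r'$, so $x_U$ has excess loss at most $r'$. Pull back the cover along $\nu\mapsto v_\nu$ and apply Lemma~\ref{lem:covers}(b).

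(c) For a vote $h$ given by $c_1,\dots,c_t$ and $j$, put $v_h=\frac1t\sum_ic_i\in B_\cC$ and $s_h=(2j-t-1)/t\in[-2,2]$. Then $u_h=v_h-s_h\one$ satisfies
\[
1/t\le h(x)u_h(x)\le3\qquad\text{for all }x .
\]
Fix $\eta>0$. The open sets $\{\mu:\loss_\mu(h)<\eta\}$, indexed by the votes, cover $\Delta_{\Vote_t(\cC)}$. Let $(\varphi_h)$ be a subordinate partition of unity. Pull back our cover of $B_\cC\times[-2,2]$ along $\mu\mapsto\sum_h\varphi_h(\mu)(v_h,s_h)$, and give $U$ the label $\sign z_U$.

Let $\mu$ lie in the pullback of $U$, and put $u=\sum_h\varphi_h(\mu)u_h$. For an example $(x,b)$, let $e(x,b)$ be the total weight $\varphi_h(\mu)$ of the votes with $h(x)\ne b$. Then $\mathbb E_\mu[e]<\eta$ and $bu(x)\ge1/t-4e(x,b)$. If the label errs on $(x,b)$, then $bz_U(x)\le0$. Hence $bu(x)\le r'$, and so $e(x,b)\ge(1/t-r')/4$. By Markov's inequality the label has loss at most $4\eta/(1/t-r')$. As $\eta$ is arbitrary, Lemma~\ref{lem:covers}(b) gives $\LR(\Vote_t(\cC))\le m+2$.

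(b) Repeat the proof of (c) with $t=1$, with $h$ ranging over $\cC$ and $u_h=h$. The coordinate $s$ is not needed, so the cover of $B_\cC$ of order at most $m$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Combine Proposition~\ref{prop:width} and Lemma~\ref{lem:fromalpha}, with $r=\epsilon$, $r=1$ and $r=1/t$. This proves (i) for $\cC^*$, and (ii) and (iii) for $\cC$, all with $20pA$ in place of $A'$. In particular, $\cC^*$ satisfies the hypothesis of the theorem with $20pA$ in place of $A$. The same argument applied to $\cC^*$ proves (i) for $\cC$, and (ii) and (iii) for $\cC^*$, with the constant $20p\cdot20pA=A'$.
\end{proof}

\begin{remark}
Let $B$ and $B^*$ be the symmetric convex hulls of the rows and of the columns of any real matrix. In the proof of Lemma~\ref{lem:fromalpha}(a), label $U$ instead by the signed column that maximizes $\pm z_U(x)$, and pass to the nerve. This gives $\beta_m(B^*)\le2\alpha_m(B)$, and hence, for $m\ge2$,
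\[
\alpha_m(B^*)\le4\sum_{j\ge0}\alpha_{m_j}(B).
\]
So polynomial decay of these widths is preserved by transposition. The corresponding duality problem for entropy numbers is studied in~\cite{BPST89}.
\end{remark}

\section{Theorem~\ref{thm:B}: Duality through votes}\label{sec:B}

The losses of the dual concepts form a function on $\cX$. We write it in terms of two functions whose level sets are approximated by votes, and we learn each level set.

\begin{proposition}\label{prop:votes}
There is an absolute constant $\kappa_1$ such that for every total class $\cC$, every $\epsilon\in(0,1]$ and every $t\ge\kappa_1\LR(\cC)/\epsilon^2$,
\[
\LRag(\cC^*,\epsilon)\le41\LR(\Vote_t(\cC))/\epsilon .
\]
\end{proposition}

\begin{proof}
Put $\eta=\epsilon/20$ and $L=\LR(\Vote_t(\cC))$. Let $\cD$ be the set of distributions on $\cC\times\{\pm1\}$. For $\nu\in\cD$ and $b=\pm1$, let
\[
\nu_b=\nu(\cC\times\{b\}),\qquad w_\nu^b(x)=\nu\{(c,b):c(x)=+1\}\in[0,1].
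\]
Then $\loss_\nu(x)=\nu_{+1}-w_\nu^{+1}(x)+w_\nu^{-1}(x)$.

By~\eqref{eq:dualvc}, $\VC(\cC^*)\le2\LR(\cC)$. Apply Theorem~\ref{thm:vc} to $\nu$ conditioned on the label $b$. If $\kappa_1$ is large enough, it gives $c_1,\dots,c_t\in\cC$ with
\[
\Bigl|\,w_\nu^b(x)-\frac{\nu_b}{t}\,\bigl|\{i:c_i(x)=+1\}\bigr|\,\Bigr|\le\eta\qquad\text{for all }x .
\]
(If $\nu_b=0$, any concepts will do.) So for every real $\theta$ some vote is $+1$ wherever $w_\nu^b>\theta+\eta$, and $-1$ wherever $w_\nu^b<\theta-\eta$.

Let $\phi\colon\R\to[-1,1]$ be continuous, odd and nondecreasing, equal to $0$ on $[0,\eta]$ and to $1$ on $[2\eta,\infty)$. Lemma~\ref{lem:face} applies to the class $\Vote_t(\cC)$ and the map $q_\nu(x)=\phi(w_\nu^b(x)-\theta)$. It gives a cover of $\cD$ of order at most $L$ in which no member contains $\nu,\nu'$ with
\[
w_\nu^b(x)\ge\theta+2\eta\quad\text{and}\quad w_{\nu'}^b(x)\le\theta-2\eta\qquad\text{for some }x .
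\]
Take such a cover for each $b$ and each multiple $\theta$ of $\eta$ in $(0,1)$. By (N3) they have a common refinement of order at most $2L/\eta$.

If $\nu$ and $\nu'$ lie in one member of the refinement, then $\norm{w_\nu^b-w_{\nu'}^b}_\infty<5\eta$ for both $b$. Their loss functions therefore differ by less than $10\eta$, apart from an additive constant. A dual concept that is optimal for $\nu$ thus has excess loss at most $20\eta=\epsilon$ for $\nu'$. Label each nonempty member by such a concept. Lemma~\ref{lem:covers}(b) gives list size at most $2L/\eta+1\le41L/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Under the hypothesis of (ii), Proposition~\ref{prop:votes} gives
\[
\LRag(\cC^*,\epsilon)\le\bigl(O(A\LR(\cC))/\epsilon\bigr)^{2p+1}.
\]
Theorem~\ref{thm:A}(iii), applied to $\cC^*$, proves (ii).

For (i), we first find a starting point for the halving. There are at most $(t+2)N^t$ votes of length $t$. So Theorem~\ref{thm:zhang} gives $\LR(\cC)=O(\log^2N)$ and $\LR(\Vote_t(\cC))=O(t\log^2N)$ for all $t$. By Proposition~\ref{prop:votes}, $\LRag(\cC^*,\epsilon)=O(\epsilon^{-3}\log^4N)$ for all $\epsilon\in(0,1]$. Proposition~\ref{prop:width}, applied to $\cC^*$, now gives a positive integer $J=O(\lambda)$ with $\alpha_{2^J}(B_{\cC^*})<1/2$.

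Put $\epsilon=1/(8J)$ and $m=2\LRag(\cC^*,\epsilon)\ge2$. Then $m_J\ge2^J$, and Lemma~\ref{lem:tobeta} gives $\beta_{m_j}(B_{\cC^*})\le2\epsilon$ for all $j$. By~\eqref{eq:sum},
\[
\alpha_m(B_{\cC^*})<\tfrac12+4J\epsilon=1 .
\]
Lemma~\ref{lem:fromalpha}(b) gives $\SC(\cC^*)\le m$. By Proposition~\ref{prop:votes}, $m\le656J\LR(\Vote_t(\cC))$ for every $t\ge64\kappa_1J^2\LR(\cC)$.
\end{proof}

\section{Theorem~\ref{thm:C}: Failure of duality for partial classes}\label{sec:C}

\subsection{Discussion and overview of the proof}

The domain is a grid of high dimension. Each concept is positive on the corners of one cell and negative on the corners of another. We choose these pairs of cells so sparsely that one positive and one negative example identify the concept. The class is then easy to learn, much as lines in a projective plane are~\cite{BHHLT26}. A learner for the dual would give a map from the solid cube to a space of low dimension in which no fiber meets both cells of a chosen pair. The waist inequality provides a fiber that meets too many cells for this to be possible.

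\subsection{The construction}

Let $k=4\ell$ and $n=210^2$, and put $\cX=\{0,\dots,n\}^k$ and $I=\{0,\dots,n-1\}^k$. For $i\in I$, the \emph{cell} $Q_i=i+[0,1]^k$ has the set of corners $X_i=Q_i\cap\cX$. Note that $X_i$ meets $X_j$ if and only if $\norm{i-j}_\infty\le1$.

\begin{lemma}\label{lem:random}
For all sufficiently large $k$ there is a set $E\subseteq I\times I$ such that
\begin{enumerate}
\item[(a)] $X_i\cap X_j=\emptyset$ for all $(i,j)\in E$;
\item[(b)] the sets $X_i\times X_j$, for $(i,j)\in E$, are pairwise disjoint;
\item[(c)] every set of at least $30^k$ elements of $I$ contains $i,j$ with $(i,j)\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark each element of $I\times I\subset\mathbb Z^{2k}$ independently with probability $9^{-k}$. Put a marked pair $(i,j)$ in $E$ if $\norm{i-j}_\infty\ge2$ and no other marked pair is within $\ell_\infty$-distance $1$ of it. Then (a) and (b) hold. Each pair with $\norm{i-j}_\infty\ge2$ belongs to $E$ with probability at least $9^{-k}(1-9^{-k})^{9^k-1}\ge9^{-k}/e$.

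Let $S\subseteq I$ consist of $s=10^k$ elements that are congruent modulo $3$. The $s(s-1)$ ordered pairs of distinct elements of $S$ have disjoint neighborhoods of radius $1$, so they belong to $E$ independently. The probability that some such $S$ contains no pair of $E$ is therefore at most
\[
n^{ks}\exp\bigl(-s(s-1)9^{-k}/e\bigr),
\]
which is less than $1$ for large $k$. Every set of $30^k$ elements contains such an $S$, which gives (c).
\end{proof}

For $(i,j)\in E$, let $c_{ij}$ be $+1$ on $X_i$, be $-1$ on $X_j$, and be undefined elsewhere. Let $\cC=\{c_{ij}:(i,j)\in E\}$. It has $2^{O(\ell)}$ concepts and points. Fix a hypothesis $\bar c_{ij}$ extending each $c_{ij}$.

\subsection{Upper bounds for the class}

Let $\epsilon\le1/2$. The learner computes the fraction $\hat a$ of positive examples. It outputs $-\one$ if $\hat a\le\epsilon/2$, and $\one$ if $\hat a\ge1-\epsilon/2$. Otherwise the sample contains both labels. By Lemma~\ref{lem:random}(b) only one concept $c_{ij}$ is consistent with it, and the learner outputs $\bar c_{ij}$.

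Let $\mu$ be realized by $c_{ij}$, and let $a$ be the probability of a positive label. By symmetry assume $a\le1/2$. Take the list that consists of $\bar c_{ij}$ and, if $a\le\epsilon$, also of $-\one$. Its members have loss at most $\epsilon$. The output misses the list only if $\hat a\ge3/4$, or if $a>\epsilon$ and $\hat a\le\epsilon/2$. By Chernoff's bound, $O(\log(2/\delta)/\epsilon)$ examples make this probability at most $\delta$. Hence $\LR(\cC)\le2$.

For the agnostic bound, let $\epsilon\in(0,1]$ and let $\mu$ be arbitrary. Call $(i,j)\in E$ \emph{heavy} if both $\mu(X_i\times\{+1\})$ and $\mu(X_j\times\{-1\})$ exceed $\epsilon/2$. By Lemma~\ref{lem:random}(b) the products of these two masses sum to at most $1$, so at most $4/\epsilon^2$ pairs are heavy. If an optimal concept comes from a pair that is not heavy, then $\one$ or $-\one$ has excess loss at most $\epsilon/2$. Thus the open sets
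\[
\{\mu:\exc_\mu(\one)<\epsilon\},\qquad\{\mu:\exc_\mu(-\one)<\epsilon\},\qquad\{\mu:(i,j)\text{ is heavy and }\exc_\mu(\bar c_{ij})<\epsilon\}
\]
cover all distributions. Lemma~\ref{lem:covers}(b) gives $\LRag(\cC,\epsilon)\le4/\epsilon^2+2\le6/\epsilon^2$.

\subsection{Lower bound for the dual}

\begin{lemma}\label{lem:fiber}
Every map $F\colon[0,n]^k\to\R^{k/2}$ has a fiber that meets at least $30^k$ cells.
\end{lemma}

\begin{proof}
We transport the Gaussian measure to the cube, as in~\cite{Kla17}. Let $\Psi\colon\R^k\to(0,n)^k$ apply $n$ times the Gaussian distribution function to each coordinate. It is $n/\sqrt{2\pi}$-Lipschitz and carries $\gamma_k$ to normalized volume. Apply Theorem~\ref{thm:waist} to $F\circ\Psi$, with $r=\sqrt{2\pi k}/n$. We get a fiber $Z$ of $F$ with
\[
\operatorname{vol}(Z+\sqrt k\,B^k)\ge n^k\gamma_{k/2}(rB^{k/2}).
\]
The ball $rB^{k/2}$ contains the cube $[-2\sqrt\pi/n,\,2\sqrt\pi/n]^{k/2}$, each side of which has Gaussian measure at least $1/n$. So the volume above is at least $n^{k/2}$.

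If $Z$ meets $M$ cells, then $Z+\sqrt k\,B^k$ is covered by $M$ balls of radius $\frac32\sqrt k$. Each has volume at most $(\frac32\sqrt{2\pi e})^k\le7^k$. Hence $M\ge(\sqrt n/7)^k=30^k$.
\end{proof}

The domain of $\cC^*$ is $E$. For $y\in[0,n]^k$ and $(i,j)\in E$, define
\[
\omega_i(y)=\max\bigl(0,\,1-2\dist_\infty(y,Q_i)\bigr),\qquad q_y(i,j)=\omega_i(y)-\omega_j(y).
\]
Choose $x\in\cX$ with $\norm{x-y}_\infty\le1/2$. If $\omega_i(y)>0$, then $\dist_\infty(x,Q_i)$ is an integer less than $1$, so $x\in X_i$. By Lemma~\ref{lem:random}(a), at most one of $\omega_i(y)$ and $\omega_j(y)$ is nonzero, and the dual concept $x$ agrees with $\sign q_y$ wherever $q_y\ne0$. Moreover, $q_y(i,j)=1$ for $y\in Q_i$ and $q_y(i,j)=-1$ for $y\in Q_j$.

Suppose that $\LR(\cC^*)\le\ell-1$. By Lemma~\ref{lem:face}, $[0,n]^k$ has a cover of order at most $\ell-1$ in which no member meets both $Q_i$ and $Q_j$, for any $(i,j)\in E$. By (N1) and (N2) there is a map $[0,n]^k\to\R^{2\ell}=\R^{k/2}$ each fiber of which lies in a member. By Lemma~\ref{lem:fiber}, some fiber meets at least $30^k$ cells. By Lemma~\ref{lem:random}(c) it meets both cells of a pair in $E$, a contradiction. This completes the proof of Theorem~\ref{thm:C}. \qed

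\section{Proofs of the corollaries}\label{sec:cor}

\subsection{Learners with polynomial sample size}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
We use the reduction from agnostic to realizable learning of Hopkins, Kane, Lovett and Mahajan~\cite{HKLM22}. Take the rule with error $\epsilon/2$, which uses $n\le(2A/\epsilon)^p$ examples. Given any distribution $\mu$, draw $n$ unlabeled points from its marginal on $\cX$, and run the rule once on each labeling of these points that $\cC$ realizes. Let $\tau_\mu(h)$ be the expected number of runs that output $h$. It is continuous in $\mu$. Since $\VC(\cC)\le L$, Sauer's lemma gives $\sum_h\tau_\mu(h)\le(n+1)^L$.

Let $c$ be optimal for $\mu$, and relabel $\mu$ by $c$. Some member $h$ of the list for this realizable distribution is output with probability at least $1/(2L)$. Then $\tau_\mu(h)\ge1/(2L)$, and $\exc_\mu(h)\le\Pr[h(x)\ne c(x)]\le\epsilon/2$. So the open sets
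\[
\{\mu:\tau_\mu(h)>1/(3L)\text{ and }\exc_\mu(h)<\epsilon\}
\]
cover all distributions. Lemma~\ref{lem:covers}(b) gives
\[
\LRag(\cC,\epsilon)\le3L(n+1)^L\le(12A/\epsilon)^{pL}.
\]
Now apply Theorem~\ref{thm:A}(ii), with $12A$ and $pL$ in place of $A$ and $p$.
\end{proof}

\subsection{Tame families}

We learn the dual class by choosing a point of $\R^k$ one coordinate at a time. A similar strategy is used for private learning in~\cite{BMNS19}. Here each coordinate is chosen from a short list of quantiles.

\begin{lemma}\label{lem:quantile}
Let $O$ be a metric space, $M$ a positive integer, and $\Omega\subseteq O\times\R$ an open set all of whose fibers $\Omega_\nu$, $\nu\in O$, are nonempty. There are maps $s_1,\dots,s_{2M}\colon O\to\R$ such that, whenever $\Omega_\nu$ is covered by at most $M$ intervals, some $s_j(\nu)$ lies in one of them.
\end{lemma}

\begin{proof}
For each $\nu$, normalize $s\mapsto e^{-s^2}\min(1,\dist((\nu,s),\Omega^c))$ to a probability density, and average it with the standard Gaussian density. The resulting distribution function is jointly continuous in $(\nu,s)$ and strictly increasing in $s$. So its quantiles $s_j(\nu)$ at the levels $j/(2M+1)$ are continuous in $\nu$. The set $\Omega_\nu$ has mass at least $1/2$. One of the intervals therefore has mass at least $1/(2M)>1/(2M+1)$, and it contains a quantile.
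\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tame}]
Choose $f_c\in\cF$ representing each $c\in\cC$. Let $\cD$ be the set of distributions on $\cC\times\{\pm1\}$. Fix $\epsilon\in(0,1]$ and put $\eta=\epsilon/(k+1)$. For $\nu\in\cD$ and $\theta\in\R^k$, define
\[
e_\nu(\theta)=\nu\{(c,b):bf_c(\theta)\le0\},\qquad
G_j(\nu)=\{\theta:e_\nu(\theta)<\opt(\nu)+j\eta\},
\]
where $\opt(\nu)=\min_{x\in\cX}e_\nu(x)$ is the least loss of a dual concept. The hypothesis $h_\theta(c)=\sign f_c(\theta)$ has loss at most $e_\nu(\theta)$. The function $e$ is upper semicontinuous in $(\nu,\theta)$, so each set $\{(\nu,\theta):\theta\in G_j(\nu)\}$ is open. Also $G_1(\nu)\ne\emptyset$.

By tameness, the sets $\{(c,b):bf_c(\theta)\le0\}$, for $\theta\in\R^k$, form a system of VC dimension $O(r\log(2Kr))$. By Theorem~\ref{thm:vc} there is an empirical distribution $\hat\nu$ on $t=O(r\log(2Kr)/\eta^2)$ points with $|e_{\hat\nu}-e_\nu|\le\eta/2$ everywhere. The set $\{e_{\hat\nu}<\opt(\nu)+(j+\frac12)\eta\}$ lies between $G_j(\nu)$ and $G_{j+1}(\nu)$, and it is determined by the signs of $t$ functions. Put $M=\lfloor(Kt)^r\rfloor$. For every flat $\Lambda$ as in the definition of tameness, it follows that
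\begin{equation}\label{eq:pieces}
G_j(\nu)\cap\Lambda\text{ is covered by at most $M$ connected subsets of }G_{j+1}(\nu)\cap\Lambda .
\end{equation}

For $a\in\R^i$, let $\Lambda(a)$ be the flat of points whose first $i$ coordinates are $a$. We claim that for $0\le i\le k$ there is a cover of $\cD$ by at most $(2M)^i$ sets $O$, with maps $a_O\colon O\to\R^i$, such that $\Lambda(a_O(\nu))$ meets $G_{i+1}(\nu)$ for all $\nu\in O$. For $i=0$ take $O=\cD$. Given a member $O$ at stage $i<k$, apply Lemma~\ref{lem:quantile} to the open set
\[
\Omega=\{(\nu,s)\in O\times\R:\ \Lambda(a_O(\nu),s)\text{ meets }G_{i+1}(\nu)\}.
\]
Project the connected sets in~\eqref{eq:pieces} to coordinate $i+1$. This covers $\Omega_\nu$ by at most $M$ intervals, and for every $s$ in these intervals $\Lambda(a_O(\nu),s)$ meets $G_{i+2}(\nu)$. So the $2M$ open sets
\[
O_j=\{\nu\in O:\ \Lambda(a_O(\nu),s_j(\nu))\text{ meets }G_{i+2}(\nu)\}
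\]
cover $O$. With the maps $(a_O,s_j)$ they complete the induction.

At stage $k$ we have $a_O(\nu)\in G_{k+1}(\nu)$. Shrink the cover to open sets $O'$ with $\overline{O'}\subseteq O$. By compactness there is $\rho>0$ such that the $\rho$-ball about $a_O(\nu)$ lies in $G_{k+1}(\nu)$ for all $\nu\in\overline{O'}$. By (N2), the compact set $a_O(\overline{O'})$ has a cover of order at most $k$ by nonempty sets of diameter less than $\rho$. Label each of them by $h_\theta$ for one of its points $\theta$, and pull back to $O'$. Every label has excess loss at most $(k+1)\eta=\epsilon$ on its member. Lemma~\ref{lem:covers}(b) gives
\[
\LRag(\cC^*,\epsilon)\le(k+1)(2M)^k\le\bigl((2Krk)^{O(1)}/\epsilon\bigr)^{2rk}.
\]
Theorem~\ref{thm:A}(ii), applied to $\cC^*$, now gives $\SC(\cC)\le(2Krk)^{O(rk)}$.
\end{proof}

\begin{thebibliography}{BHHLT26}

\bibitem[AHHM21]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran.
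A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[BGHH25]{BGHH25}
A.~Blondal, S.~Gao, H.~Hatami, and P.~Hatami.
Stability and list-replicability for agnostic learners. arXiv:2501.05333, 2025.

\bibitem[BHHLT25]{BHHLT25}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Simplicial covering dimension of extremal concept classes. arXiv preprint, November 2025.

\bibitem[BHHLT26]{BHHLT26}
A.~Blondal, H.~Hatami, P.~Hatami, C.~Lalov, and S.~Tretiak.
Sign-rank, index, and list replicability: connections and separations. arXiv:2606.18236, 2026.

\bibitem[BMNS19]{BMNS19}
A.~Beimel, S.~Moran, K.~Nissim, and U.~Stemmer.
Private center points and learning of halfspaces. In \emph{COLT}, 2019.

\bibitem[BPST89]{BPST89}
J.~Bourgain, A.~Pajor, S.~J. Szarek, and N.~Tomczak-Jaegermann.
On the duality problem for entropy numbers of operators. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376. Springer, 1989.

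\bibitem[CCMY24]{CCMY24}
Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff.
Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem[CMY23]{CMY23}
Z.~Chase, S.~Moran, and A.~Yehudayoff.
Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[DKLT93]{DKLT93}
R.~DeVore, G.~Kyriazis, D.~Leviatan, and V.~M. Tikhomirov.
Wavelet compression and nonlinear $n$-widths. \emph{Adv. Comput. Math.}, 1:197--214, 1993.

\bibitem[Dol74]{Dol74}
A.~Dold.
The fixed point index of fibre-preserving maps. \emph{Invent. Math.}, 25:281--297, 1974.

\bibitem[DPVV23]{DPVV23}
P.~Dixon, A.~Pavan, J.~Vander Woude, and N.~V. Vinodchandran.
List and certificate complexities in replicable learning. In \emph{NeurIPS}, 2023.

\bibitem[Gro03]{Gro03}
M.~Gromov.
Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13:178--215, 2003.

\bibitem[Hat02]{Hat02}
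A.~Hatcher.
\emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem[HKLM22]{HKLM22}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan.
Realizable learning is all you need. In \emph{COLT}, 2022.

\bibitem[HM25]{HM25}
M.~Hopkins and S.~Moran.
The role of randomness in stability. arXiv:2502.08007, 2025.

\bibitem[HW41]{HW41}
W.~Hurewicz and H.~Wallman.
\emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Kla17]{Kla17}
B.~Klartag.
Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.}, 27:130--164, 2017.

\bibitem[Tal94]{Tal94}
M.~Talagrand.
Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22:28--76, 1994.

\bibitem[Zha26]{Zha26}
G.~Zhang.
Sharp logarithmic-product bounds for list replicability of sign matrices. arXiv:2611.10408, 2026.

\end{thebibliography}

\end{document}
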